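# A Short Proof of the Rate of the Multivariate Plug-in Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Tschernig (1998) proposed a plug-in bandwidth for local linear regression on $d$ covariates and stated that its relative error is $O_p(n^{-2/(d+6)})$. We prove this rate, for every $d$ and under their smoothness assumptions, with no explicit matrix inverse, bias formula or $U$-statistic limit theorem. The proof rests on the fact that a smooth design is locally a product measure up to a second order error. We assume a bounded kernel and mild moment conditions, and cover two settings in which the design density is positive where it is used. In the first, a compactly supported weight (piecewise Lipschitz if $d=1$) screens off the boundary. In the second, the support is a box and the pilot density estimator is renormalized at the boundary. Some such provision is necessary: without one, the stated rate fails in the original simulation design.

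*Abbreviated Title.* Rate of the Plug-in Bandwidth

*Keywords:* BANDWIDTH SELECTION, BOUNDARY EFFECTS, LAPLACIAN, LOCAL QUADRATIC REGRESSION, PRODUCT MEASURE

## 1. INTRODUCTION

A plug-in rule estimates the unknown functionals in the formula for an optimal bandwidth, and it is as accurate as those estimates. For local linear regression on one covariate, Ruppert, Sheather and Wand (1995) obtained a relative error of order $n^{-2/7}$. Huang and Fan (1999) studied the quadratic functionals involved. Yang and Tschernig (1998), YT below, treated $d$ covariates by means of a local quadratic pilot without cross terms. Their later article (Yang and Tschernig, 1999) uses a partial local cubic pilot instead. Our subject is the main result of the 1998 paper, its Theorem 2.1.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model
$$Y=f(X)+g(X)\epsilon, \tag{1.1}$$
where $X\in\mathbb R^d$ has density $p$ with support $S$, and $\epsilon$ is independent of $X$ with mean 0 and variance 1. Let $K$ be a symmetric probability density vanishing outside $[-1,1]$. For vectors we write $K(u)=\prod_\alpha K(u_\alpha)$ and $K_t(u)=t^{-d}K(u/t)$. For a weight function $w\ge0$, the asymptotically optimal bandwidth of the local linear estimator is
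$$h_{opt}=\left\{\frac{d\,\|K\|_2^{2d}\,B}{n\,\sigma_K^4\,C}\right\}^{1/(d+4)},\qquad B=\int_S g^2w,\qquad C=\int_S(\Delta f)^2\,wp. \tag{1.2}$$
Here $\Delta$ is the Laplacian, and $\|K\|_2$ and $\sigma_K^2$ are the $L^2$ norm and the variance of the univariate kernel.

The difficulty lies in estimating $C$. YT invert the limiting moment matrix in closed form and derive a full bias formula. They then apply the central limit theorem of Hall (1984) to a $U$-statistic, whose variance they evaluate. A rate of convergence needs none of these computations. We condition on the design and use three observations.

1. In a window of width $h$, the design is within $O(h^2)$ of a product measure. Under a product measure, the omitted cross terms have no effect on the fitted Laplacian.
2. Away from the boundary, the design is within $O(h)$ of a symmetric measure. Under a symmetric measure, cubic terms have no effect either.
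3. For $d\ge2$, the noise is controlled by the size of the smoothing weights alone. For $d=1$, one also uses that they are nearly symmetric and sum to zero.

The proof quotes only Bernstein's inequality and the Marcinkiewicz–Zygmund law of large numbers. It also covers points that YT do not prove in detail: the estimation of $B$, the averaging over the design points, the term linear in the noise, and the randomness of the pilot bandwidths.

Several ingredients come from earlier work. Analysing a local polynomial fit through bounds on its weights and reproduction of polynomials is standard (Tsybakov, 2009, Section 1.6), as is conditioning on the design (Ruppert and Wand, 1994). The orthogonality in the first observation is that of the Hoeffding (1948) decomposition. Its closest use known to us is by Park and Seifert (2008), who centre the bilinear terms in a local additive fit and compare the design at an interior point with the uniform one. We compare it with a tilted product measure, which also works at the boundary of a box. Our decomposition of the estimator of $C$ is the usual one; see the heuristic discussion in Mammen and Park (2005, Section 3).

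Section 2 states the theorem and compares its hypotheses with those of YT. Section 3 treats the pilot estimator of the Laplacian. Section 4 shows why the original statement must be amended. The assumptions and proofs are in the Appendix.

## 2. THE PLUG-IN BANDWIDTH

Let $\hat\sigma_\alpha^2$ be the sample variance, with divisor $n$, of the $\alpha$-th covariate, and let $\hat s=(\prod_\alpha\hat\sigma_\alpha)^{1/d}$. The two pilot bandwidths and the target rate are
$$b=c_b\,\hat s\,n^{-1/(d+4)},\qquad h=c_h\,\hat s\,n^{-1/(d+6)},\qquad \delta=n^{-2/(d+6)}. \tag{2.1}$$
YT take $c_b=\{4/(d+2)\}^{1/(d+4)}$ and $c_h=3\{4/(d+4)\}^{1/(d+6)}$. We allow any positive constants, so scaling a compactly supported kernel to $[-1,1]$ loses nothing.

Let $\hat f$ be the local linear estimator with bandwidth $b$, and put
$$\hat p(x)=\frac1{n\,m(x)}\sum_{j=1}^nK_b(X_j-x),\qquad m(x)=\int_SK_b(y-x)\,dy. \tag{2.2}$$
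Division by $m$ is a familiar boundary correction (see Jones, 1993). If the kernel window at $x$ lies in $S$, then $m(x)=1$ and $\hat p(x)$ is the ordinary kernel estimator. With $\widehat{\Delta f}$ the estimator of YT recalled in Section 3, define
$$\hat B=\frac1n\sum_iw(X_i)\frac{\{Y_i-\hat f(X_i)\}^2}{\hat p(X_i)},\qquad \hat C=\frac1n\sum_iw(X_i)\{\widehat{\Delta f}(X_i)\}^2, \tag{2.3}$$
omitting terms of weight zero. The plug-in bandwidth $\hat h_{opt}$ is (1.2) with $\hat B$ and $\hat C$ in place of $B$ and $C$.

**Proposition 2.1** *Under assumptions (A1), (A2), (B1) and (B2) in the Appendix, $\hat B-B=O_p(\delta)$.*

Theorem 3.2 gives the same bound for $\hat C-C$. Since
$$\hat h_{opt}/h_{opt}=\{(\hat B/B)(C/\hat C)\}^{1/(d+4)}, \tag{2.4}$$
the main result follows.

**Theorem 2.1** *Under (A1), (A2), (B1) and (B2), for every $d\ge1$, the bandwidth $\hat h_{opt}$ is well defined with probability tending to one, and*
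$$\frac{\hat h_{opt}-h_{opt}}{h_{opt}}=O_p\big(n^{-2/(d+6)}\big). \tag{2.5}$$

The rate, the data-driven pilot bandwidths and the smoothness assumptions (A1) and (A2) are those of YT. Their conditions (A3) and (A4) need not be imposed.

Assumption (B1) collects conditions that their argument uses without listing them. The kernel is bounded, as the uniform convergence in their Lemma 5.1 requires, but it need not be continuous. The covariates have finite variances, so that (2.1) has the intended order, and $B$ and $C$ are positive. The errors have a moment of order $2(d+6)/(d+4)\le2.8$, where YT use a fourth moment.

Assumption (B2) offers two ways of treating the boundary. In case (i), the weight has compact support inside $S$. YT suggest such a weight after their equation (1.6), and (2.2) is then the ordinary density estimator. In case (ii), $S$ is a box, and one may take $w=1$ if $S$ is compact and $p$ is positive on it. This includes all their simulation designs. We do not claim (2.5) with neither a weight nor a boundary correction, because that statement is false (Section 4).

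## 3. PARTIAL LOCAL QUADRATIC ESTIMATION

Put
$$r(u)=(1,u_1,\dots,u_d,u_1^2,\dots,u_d^2)^T,\qquad e=(0,0,\dots,0,2,\dots,2)^T,$$
so that the polynomial $\theta^Tr$ has Laplacian $e^T\theta$. The estimator of YT is $\widehat{\Delta f}(x)=h^{-2}e^T\hat\theta$, where $\hat\theta$ minimizes
$$\sum_j\big\{Y_j-\theta^Tr\big((X_j-x)/h\big)\big\}^2K_h(X_j-x). \tag{3.1}$$

We describe this fit for a general finite measure $\mu$ on $[-1,1]^d$. Whenever the inverse exists, let
$$M(\mu)=\int rr^Td\mu,\qquad P_\mu(u)=e^TM(\mu)^{-1}r(u),\qquad L_\mu\phi=\int P_\mu\,\phi\,d\mu .$$
Thus $L_\mu\phi$ is the Laplacian of the $L^2(\mu)$ projection of $\phi$ onto the span of $r$. It has three properties.

First, a projection fixes its range, so
$$L_\mu\phi=\Delta\phi\quad\text{for $\phi$ in the span of $r$.} \tag{3.2}$$

Second, let $\nu$ be a product measure with coordinate means $\bar u_\alpha$, and let $\alpha\ne\lambda$. The function $(u_\alpha-\bar u_\alpha)(u_\lambda-\bar u_\lambda)$ is orthogonal to every function of a single coordinate, hence to $P_\nu$. It differs from $u_\alpha u_\lambda$ by an affine function. Therefore
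$$L_\nu(u_\alpha u_\lambda)=0. \tag{3.3}$$

Third, under $\nu_0(du)=K(u)\,du$ the odd entries of $r$ are orthogonal to the even ones. As $e$ involves only even entries,
$$P_{\nu_0}\text{ is even, and }L_{\nu_0}\phi=0\text{ for odd }\phi. \tag{3.4}$$

For a bandwidth $t\in\{b,h\}$, the local design at $X_i$ is the measure $\mu_i$ given by
$$\int\phi\,d\mu_i=\frac1{nt^d}\sum_j\phi(u_{ij})K(u_{ij}),\qquad u_{ij}=\frac{X_j-X_i}t .$$
With $t=h$, the normal equations of (3.1) give
$$\widehat{\Delta f}(X_i)=\sum_jW_{ij}Y_j,\qquad W_{ij}=\frac{P_{\mu_i}(u_{ij})K(u_{ij})}{nh^{d+2}}. \tag{3.5}$$

Let $D$ be the compact set in (B2) outside which $w$ vanishes, and let $I=\{i:X_i\in D\}$. Distances are taken in the maximum norm. Call $j\in\{1,\dots,n\}$ an *edge* index if $X_j$ is within $2h$ of the boundary of $D$. Call the other indices in $I$ *inner*. For $i\in I$ and $1\le j\le n$, put
$$\beta_i=\sum_jW_{ij}f(X_j)-\Delta f(X_i),\qquad a_i=w(X_i)\Delta f(X_i),\qquad v_j=\sum_{i\in I}a_iW_{ij}.$$

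**Theorem 3.1** *Under (A1), (A2), (B1) and (B2), with probability tending to one, the weights (3.5) exist for all $i\in I$, and the following bounds hold with nonrandom constants independent of $i$ and $n$:*

*(a) $\sum_jW_{ij}^2=O(h^2)$;*

*(b) $\beta_i=O(h)$, and $\beta_i=O(h^2)$ if $i$ is inner;*

*(c) $n^{-2}\sum_jv_j^2=O(h^4)$.*

These bounds control the variance of the pilot, its bias, and the part of $\hat C$ that is linear in the noise. They give the next result.

**Theorem 3.2** *Under the same assumptions, $\hat C-C=O_p(\delta)$.*

This corresponds to Corollary 3.2 of YT. The two limit laws through which they reach it are neither used nor reproved here.

## 4. COUNTEREXAMPLES

The following examples satisfy assumptions (A1)–(A4) of YT. For $d=4$ and $g=0.1$, part (a) is Model 1 of their simulation study.

**Proposition 4.1** *Let $X$ be uniform on $S=[-1/2,1/2]^d$, let $w=1$ on $S$, and let $f(x)=\sum_\alpha x_\alpha^2/4$. Let $g$ be a positive constant and $K$ be bounded.*

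*(a) If $\epsilon$ is normal and the factor $m$ is omitted from (2.2), then for some $c>0$,*
$$P\big(\hat h_{opt}/h_{opt}-1\ge c\,n^{-1/(d+4)}\big)\to1,$$
*so (2.5) fails.*

*(b) If $P(\epsilon^2>y)\sim cy^{-\gamma}$ as $y\to\infty$, with $c>0$ and $1<\gamma<(d+6)/(d+4)$, then (2.5) fails even with the factor $m$.*

Thus the boundary cannot be ignored, and the moment exponent in (B1) cannot be lowered.

Compactness cannot simply be dropped either. If $d=1$ and $X$ is standard exponential, the gap between the two largest design points is standard exponential for every $n$. With probability tending to one, the window at the largest point then contains no other point, and the unweighted $\hat C$ is undefined.

## 5. CONCLUSION

Under (A1), (A2), (B1) and (B2), the rate of the plug-in bandwidth follows from concentration of the local design moments, three properties of a projection, and conditional second moment bounds. The argument also explains why the cross terms may be dropped. After centring, they are orthogonal to every additive function under any product measure, and a product kernel makes the local design such a measure up to an error of order $h^2$.

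## APPENDIX

A box is a product of closed nondegenerate intervals. The assumptions are as follows.

**(A1)** The density $p$ is twice continuously differentiable on $S$.

**(A2)** On $S$, the function $f$ is four times continuously differentiable and $g$ is continuous.

**(B1)** The kernel is bounded, $B>0$, $C>0$, $E|X|^2<\infty$, and $E|\epsilon|^{2q}<\infty$ for $q=(d+6)/(d+4)$.

**(B2)** The weight $w\ge0$ is bounded and measurable. It vanishes outside a finite union $D\subset S$ of compact boxes on which $p>0$. If $d=1$, its restriction to $D$ is Lipschitz. Either (i) $D$ lies in the interior of $S$, or (ii) $S$ is a box.

We use two classical results.

- *Bernstein's inequality* (Bennett, 1962). A sum $T$ of independent centred variables, each bounded in absolute value by $a$, satisfies $P(|T|>y)\le2\exp\{-y^2/(2\operatorname{var}T+2ay/3)\}$.
- *The law of Marcinkiewicz and Zygmund (1937).* If the $Z_i$ are i.i.d. and $E|Z_1|^q<\infty$ with $1<q<2$, then $n^{-1}\sum_{i\le n}Z_i-EZ_1=o(n^{1/q-1})$ almost surely.

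By (B1), $\hat s$ converges in probability to some $s_0\in(0,\infty)$. We may therefore work on the event $\hat s\in J=[s_0/2,2s_0]$. There, for large $n$,
$$b\le h,\qquad h^2\asymp\delta,\qquad n^{-1}\asymp h^{d+6}\asymp b^{d+4}. \tag{5.1}$$
By compactness, $p$, $1/p$, $g$ and the derivatives in (A1) and (A2) are bounded on a neighbourhood of $D$ in $S$. For large $n$, only points of this neighbourhood enter the local fits. Constants in $O(\cdot)$ are nonrandom and uniform in the indices. We write $p_i,w_i,m_i$ for values at $X_i$, put $\eta_i=g(X_i)\epsilon_i$, and let $E_X$ denote expectation given the design.

**Lemma 5.1** *Let $\psi$ be a bounded Borel function with compact support, and let $t\in\{b,h\}$. With probability tending to one,*
$$\max_{i\in I}\left|\frac1{nt^d}\sum_j\psi(u_{ij})-\int\psi(u)\,p(X_i+tu)\,du\right|\le\delta .$$

**Proof.** First replace $\hat s$ in the definition of $t$ by a constant $s\in J$, and fix $i\ne1$. Given $X_i\in D$, the variables $\psi(u_{ij})$, $j\ne1,i$, are independent and bounded. They have mean $t^d\int\psi(u)p(X_i+tu)\,du$ and variance $O(t^d)$. By Bernstein's inequality, their sum deviates from its mean by more than $nt^d\delta/2$ with probability at most $2\exp(-cnt^d\delta^2)$. This is $O(n^{-3})$ uniformly in $s$, because $nt^d\delta^2\ge c'n^{4/(d+4)-4/(d+6)}$.

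Let $A$ be the set of $s\in J$ for which such a deviation occurs for some $i\in I\setminus\{1\}$. It does not depend on $X_1$. By the union bound and Fubini's theorem, its Lebesgue measure satisfies $E|A|=O(n^{-2})$.

To see that $\hat s$ avoids $A$, condition on all coordinates of the design except $z=X_{11}$. Then
$$\hat s^{2d}=\kappa(z-z_0)^2+\kappa',\qquad \kappa=\frac{n-1}{n^2}\prod_{\alpha\ge2}\hat\sigma_\alpha^2,$$
where $\kappa,\kappa',z_0$ do not depend on $z$, and $1/\kappa=O_p(n)$. The map $s\mapsto s^{2d}$ is Lipschitz on $J$, and the preimage under squaring of a set of measure $l$ has measure at most $2\sqrt l$. Hence $\{z:\hat s\in A\}$ has measure $O(\sqrt{|A|/\kappa})=o_p(1)$. The conditional law of $z$ is that of $X_{11}$ given $X_{12},\dots,X_{1d}$, which is absolutely continuous and does not depend on $n$. So the conditional probability of $\hat s\in A$ is $o_p(1)$, and $P(\hat s\in A)\to0$ by bounded convergence.

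Restoring the terms $j=1,i$ costs $O(1/(nt^d))=o(\delta)$. This proves the bound for the maximum over $i\ne1$. By exchangeability it also holds for the maximum over $i\ne2$. Q.E.D.

For $i\in I$ let $U_i=\{u\in[-1,1]^d:X_i+tu\in S\}$. By (B2), for large $n$ this is a product of intervals, each containing $[0,1]$ or $[-1,0]$. For inner $i$ it is the whole cube. In either case
$$\nu_i(du)=p_i\exp\{t\,u^T\nabla\log p(X_i)\}\,K(u)\,1_{U_i}(u)\,du$$
is a product measure.

**Lemma 5.2** *There is an event depending only on the design, with probability tending to one, on which the following hold for $t\in\{b,h\}$ and all $i\in I$.*

*(a) There are $O(nt^d)$ design points within $2t$ of $X_i$, and there are $O(nh)$ edge indices.*

*(b) The moments of $\mu_i$ and $\nu_i$ of degree at most five differ by $O(\delta)$.*

*(c) The matrices $M(\nu_i)$ and $M(\mu_i)$ have inverses of norm $O(1)$.*

**Proof.** The first count in (a) is Lemma 5.1 for the indicator of $[-2,2]^d$. When $\hat s\in J$, the edge points lie in a nonrandom set of probability $O(n^{-1/(d+6)})$. Chebyshev's inequality gives the second count.

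For (b), apply Lemma 5.1 to $K$ times each monomial. By Taylor's theorem,
$$p(X_i+tu)=p_i\exp\{t\,u^T\nabla\log p(X_i)\}+O(t^2)\quad\text{on }U_i,$$
and $t^2=O(\delta)$.

For (c), note that $U_i$ contains one of the $2^d$ orthants $R$ of the cube, so $M(\nu_i)\ge c\int_Rrr^TK\,du$. The last matrix is positive definite, since $\int_RK=2^{-d}$ and a nonzero polynomial vanishes only on a null set. By (b), the eigenvalues of $M(\mu_i)$ are also bounded away from zero. Q.E.D.

From now on we work on this event.

**Proof of Theorem 3.1.** Take $t=h$. By Lemma 5.2, $P_{\mu_i}$ is bounded on the cube and $\mu_i$ has bounded mass. In particular,
$$W_{ij}=O\big(1/(nh^{d+2})\big),\qquad W_{ij}=0\ \text{ if }|X_j-X_i|>h. \tag{5.2}$$

(a) By (5.2), Lemma 5.2(a) and (5.1), $\sum_jW_{ij}^2=O(1/(nh^{d+4}))=O(h^2)$.

(b) Up to degree five, the moments of $\mu_i$ are within $O(h^2)$ of those of $\nu_i$. For inner $i$ they are therefore within $O(h)$ of those of $p_i\nu_0$. The identity $M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}$ transfers these bounds to the inverse matrices. Hence, for each monomial $\phi$ of degree at most three,
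$$L_{\mu_i}\phi=L_{\nu_i}\phi+O(h^2), \tag{5.3}$$
and for inner $i$,
$$L_{\mu_i}\phi=L_{\nu_0}\phi+O(h),\qquad P_{\mu_i}=P_{\nu_0}/p_i+O(h)\ \text{ on the cube.} \tag{5.4}$$

The measure $\mu_i$ is carried by $U_i$, on which Taylor's theorem gives
$$f(X_i+hu)=Q(u)+h^2\sum_{\alpha<\lambda}f_{\alpha\lambda}(X_i)u_\alpha u_\lambda+h^3T(u)+O(h^4).$$
Here $Q$ is in the span of $r$, $\Delta Q=h^2\Delta f(X_i)$, and $T$ is a homogeneous cubic with bounded coefficients. Applying $h^{-2}L_{\mu_i}$ and using (3.2), we get
$$\beta_i=\sum_{\alpha<\lambda}f_{\alpha\lambda}(X_i)L_{\mu_i}(u_\alpha u_\lambda)+hL_{\mu_i}T+O(h^2).$$
The sum is $O(h^2)$ by (5.3) and (3.3). The factor $L_{\mu_i}T$ is always $O(1)$, and for inner $i$ it is $O(h)$ by (5.4) and (3.4).

(c) The points $X_i\in D$ within $h$ of $X_j$ all lie within $2h$ of any one of them, so there are $O(nh^d)$ of them. By (5.2), $v_j=O(h^{-2})$. Thus
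$$n^{-2}\sum_jv_j^2=O(n^{-1}h^{-4})=O(h^{d+2}),$$
which proves (c) for $d\ge2$.

Now let $d=1$, let $j$ be inner, and let $|X_i-X_j|\le h$. The windows at both points lie in $D$, so (5.4) holds at both. Since $P_{\nu_0}K$ is even and $wf''/p$ is Lipschitz on $D$, (3.5) gives $a_iW_{ij}-a_jW_{ji}=O(1/(nh^2))$. Also $\sum_iW_{ji}=0$, by (3.2) with $\phi=1$. Therefore
$$v_j=\sum_{i:\,|X_i-X_j|\le h}(a_iW_{ij}-a_jW_{ji})=O(h^{-1}).$$
If $j$ is neither an inner nor an edge index, then $v_j=0$. Hence
$$n^{-2}\sum_jv_j^2=n^{-2}\,O(n\cdot h^{-2}+nh\cdot h^{-4})=O(n^{-1}h^{-3})=O(h^4).$$
Q.E.D.

**Proof of Theorem 3.2.** Put $\xi_i=\sum_jW_{ij}\eta_j$, so that $\widehat{\Delta f}(X_i)=\Delta f(X_i)+\beta_i+\xi_i$. Squaring gives
$$\hat C=\frac1n\sum_{i\in I}w_i\{\Delta f(X_i)\}^2+\frac2n\sum_{i\in I}a_i\beta_i+\frac2n\sum_jv_j\eta_j+\frac1n\sum_{i\in I}w_i(\beta_i+\xi_i)^2 .$$
The first term is an average of bounded i.i.d. variables, and equals $C+O_p(n^{-1/2})$. The second is $O(h^2)$ by Theorem 3.1(b), because only a fraction $O(h)$ of the indices are edge indices. The third has conditional mean zero and, by part (c), conditional variance $O(h^4)$. The fourth is nonnegative and, by parts (a) and (b), has conditional mean $O(h^2)$. Since $h^2\asymp\delta\ge n^{-1/2}$, Markov's inequality completes the proof. Q.E.D.

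**Proof of Proposition 2.1.** Take $t=b$. The moment matrix of the local linear fit at $X_i$ is a principal submatrix of $M(\mu_i)$, so its inverse is also bounded. Thus $\hat f(X_i)$ puts weights of size $O(1/(nb^d))$ on the $O(nb^d)$ observations within $b$ of $X_i$. It reproduces affine functions, so its conditional bias is $O(b^2)$. Its conditional variance is $O(1/(nb^d))=O(b^4)$. The residual $\hat\eta_i=Y_i-\hat f(X_i)$ therefore satisfies $E_X(\hat\eta_i-\eta_i)^2=O(b^4)$. By the Cauchy–Schwarz inequality,
$$E_X|\hat\eta_i^2-\eta_i^2|=O(b^2)=O(\delta).$$

Next, $m_i=\int_{U_i}K\ge2^{-d}$, and $m_i\hat p(X_i)$ is the mass of $\mu_i$. Lemma 5.2(b) gives
$$m_i\hat p(X_i)=m_ip_i+b\,\nabla p(X_i)^T\!\int_{U_i}uK(u)\,du+O(\delta).$$
The integral vanishes for inner $i$. So $1/\hat p(X_i)-1/p_i$ is $O(\delta)$ for inner indices, and $O(h)$ for the $O(nh)$ other indices in $I$. Together these bounds yield
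$$\frac1n\sum_{i\in I}E_X\left|\frac{\hat\eta_i^2}{\hat p(X_i)}-\frac{\eta_i^2}{p_i}\right|=O(\delta). \tag{5.5}$$

Hence $\hat B=n^{-1}\sum_{i\le n}Z_i+O_p(\delta)$, where $Z_i=w_i\eta_i^2/p_i$ for $i\in I$ and $Z_i=0$ otherwise. The $Z_i$ are i.i.d. with mean $B$ and a finite moment of order $q$. Since $n^{1/q-1}=\delta$, the Marcinkiewicz–Zygmund law finishes the proof. Q.E.D.

By (2.4), Theorem 2.1 is now proved. Only the last step used more than two moments of $\epsilon$.

**Proof of Proposition 4.1.** In both parts $B=g^2$ and $\hat C/C=1+O_p(\delta)$.

(a) Let $\tilde B$ be the estimator without the factor $m$. By (5.5) and Proposition 2.1,
$$\tilde B/B-1=\frac1n\sum_i(1/m_i-1)\,\epsilon_i^2+O_p(\delta),$$
and every summand is nonnegative. Choose $\tau>0$ such that the univariate kernel has $\int_{-\tau}^1K\le3/4$. Let $b_0\le b$ be the value of $b$ at $\hat s=s_0/2$. If $X_{i1}\le-1/2+\tau b_0$, then $m_i\le3/4$. The average above is therefore at least
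$$\frac1{3n}\sum_i\epsilon_i^2\,1\{X_{i1}\le-1/2+\tau b_0\}=\frac{\tau b_0}3\{1+o_p(1)\},$$
where the equality follows from Chebyshev's inequality. Since $b_0\asymp n^{-1/(d+4)}$ and $\delta=o(b_0)$, the claim follows from (2.4).

(b) If (2.5) held, then (2.4) and (5.5) would give $n^{-1}\sum_i(\epsilon_i^2-1)=O_p(\delta)=o_p(n^{1/\gamma-1})$. But under the stated tail condition, with $1<\gamma<2$, the sum $n^{-1/\gamma}\sum_i(\epsilon_i^2-1)$ converges in distribution to a nondegenerate stable law (Feller, 1971, Section XVII.5). This is a contradiction. Q.E.D.

## REFERENCES

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57, 33–45.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis* 14, 1–16.

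Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Huang, L.-S. and Fan, J. (1999). Nonparametric estimation of quadratic regression functionals. *Bernoulli* 5, 927–949.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation. *Statistics and Computing* 3, 135–146.

Mammen, E. and Park, B. U. (2005). Bandwidth selection for smooth backfitting in additive models. *Annals of Statistics* 33, 1260–1294.

Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions indépendantes. *Fundamenta Mathematicae* 29, 60–90.

Park, J. and Seifert, B. (2008). Local additive estimation. arXiv:0806.0612.

Ruppert, D., Sheather, S. J. and Wand, M. P. (1995). An effective bandwidth selector for local least squares regression. *Journal of the American Statistical Association* 90, 1257–1270.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Annals of Statistics* 22, 1346–1370.

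Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yang, L. and Tschernig, R. (1998). Multivariate plug-in bandwidth for local linear regression. Manuscript dated March 9, 1998.

Yang, L. and Tschernig, R. (1999). Multivariate bandwidth selection for local linear regression. *Journal of the Royal Statistical Society, Series B* 61, 793–815.
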